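# Modeling of Multicomponent Blending from Few-Component Blends: A Maximum Principle for Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A blending model used for optimization must be accurate on recipes that have never been mixed. We ask how many components the calibration blends must contain. For a sum of $M$ continuous functions, each depending on $d$ linear combinations of the volume fractions, we prove that the maximum modulus over all recipes is at most a constant times the maximum modulus over recipes with at most $12d+6\lceil\log_2M\rceil$ components. This number is optimal up to a constant factor. The constant in the inequality is not explicit, but it depends only on $M$ and $d$, and not on the number of feed-stocks, the weights or the activation functions. For exact data and one hidden layer of $m$ nodes, $\lfloor\log_2m\rfloor+3$ components suffice, which is optimal within one when arbitrary continuous activations are allowed. As a consequence, if the plant is close to a network of the given size, a dead-zone test on the few-component blends bounds the modeling error on every blend.

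***Keywords*—** Neural networks, blending, ridge functions, extrapolation, stability.

## I. Introduction

A refiner who can buy $N$ crudes has to choose a recipe from a simplex of dimension $N-1$. The properties of a blend are nonlinear in the recipe, and few recipes can be measured. Classical mixing rules avoid this difficulty. The interaction model [2] is determined by binary blends, and a Scheffé polynomial of degree $k$ is determined by blends of $k$ components [3]. Once calibrated, they predict blends of any size.

Li and Yu [1] found that the interaction model fits plant data poorly, while a network with one hidden layer, trained by a dead-zone law, fits them well. Their aim was model-based optimal control. Their error bound, however, concerns only the inputs presented during training, and an optimizer will propose other inputs. It is therefore natural to ask whether a neural model keeps the extrapolation property of the rules that it replaces.

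Carathéodory's theorem gives a first answer. Two networks with $m$ hidden nodes depend together on $2m$ linear forms, so their largest difference occurs on a blend of at most $2m+1$ components. This says nothing once $2m+1\ge N$. Related results on level sets also require the width not to exceed the input dimension [4]. Identification results such as [5]–[8] use the function on a full-dimensional set, or samples from such a set.

Logarithmic bounds are known in algebraic settings. A nonzero sum of few powers of affine forms has a monomial with logarithmically many variables [9], [10]. A product of $s$ variables needs $2^{s-1}$ powers of linear forms [11], [12], and exponentially many smooth neurons [13]. These arguments rest on Taylor coefficients. They do not cover merely continuous activations, and they give no error estimate that is uniform in the weights. Wigderson and Yehudayoff [14] proved a stable result of this type for distributions with small finite support.

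In this paper we prove that $O(\log m)$ components control a network with one hidden layer, with a linear error estimate, for all weights and all continuous activations. For a sum of $M$ subnetworks of any depth, each with $d$ first-layer nodes, the right order is $d+\log M$. To our knowledge, no estimate uniform in the weights was known below the Carathéodory number $Md+1$. Our constant comes from compactness. We also locate the threshold for exact data within one component. Finally, we give an explicit estimate with a remainder term, which is small for tanh networks with bounded weights.

## II. Crude Oil Blending

Consider $N$ feed-stocks with fixed properties $p_1,\dots,p_N$. A *recipe* is a vector of volume fractions in

$$\Delta_N=\Big\{x\in\mathbb R^N:\ x_i\ge0,\ \sum_i x_i=1\Big\}.$$

Its *components* are its nonzero coordinates. We write $\|f\|_k$ for the maximum of $|f|$ over recipes with at most $k$ components, and $\|f\|$ for the maximum over all recipes.

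The interaction model is

$$p_f=\sum_i p_ix_i+\sum_{i<l}\alpha_{il}x_ix_l. \tag{1}$$

For fixed $p_i$, the neural model of [1], with the fractions as inputs, is

$$\hat y(x)=\sum_{j=1}^m v_j\,\phi(a_j\cdot x+b_j). \tag{2}$$

A third common model is a nonlinear function of a few *blending indices*, that is, of quantities which mix linearly. We treat it together with (2). For $M,d\ge1$, let $\mathcal R(M,d)$ be the class of functions

$$f(x)=\sum_{j=1}^M g_j(A_jx), \tag{3}$$

in any number of variables, where each $A_j$ is a real matrix with $d$ rows and each $g_j:\mathbb R^d\to\mathbb R$ is continuous. The network (2) belongs to $\mathcal R(m,1)$. The difference of two members of $\mathcal R(m,d)$ belongs to $\mathcal R(2m,d)$.

The class is preserved by composition with affine maps and by convolution with compactly supported finite signed measures. Put $D_uf(x)=f(x+u)-f(x)$. Differences commute, so (3) satisfies the classical identity (see [15])

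$$D_{u_1}\cdots D_{u_M}f=0\qquad\text{if } A_ju_j=0\text{ for all } j. \tag{4}$$

The same holds with derivatives $u_j\cdot\partial$ in the sense of distributions.

We use two facts from linear algebra.

- **(C)** If $r$ linear equations have a nonnegative solution, they have one with at most $r$ nonzero entries.
- **(B)** A finite family of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. (Take a basis of maximal volume and apply Cramer's rule.)

Applying (C) to the values of $A_jx$ and $\sum x_i$ gives

$$\|f\|=\|f\|_{Md+1},\qquad f\in\mathcal R(M,d). \tag{5}$$

## III. Modeling of Multicomponent Blending from Few-Component Blends

The following theorem is the main result.

*Theorem 1:* Let $k=12d+6\lceil\log_2M\rceil$. There is a constant $C(M,d)$ such that, for every $N$ and every $f\in\mathcal R(M,d)$,

$$\|f\|\le C(M,d)\,\|f\|_k. \tag{6}$$

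On the other hand, no such inequality holds for an integer $k$ with $k<d+\lfloor\log_2M\rfloor\le N$.

We argue by contradiction with a bounded sequence that tends to zero on the boundary of a simplex. The weights are unrestricted, so the sequence can have thin spikes and boundary layers, and its individual terms can be unbounded. A weak limit may miss the spikes, and it need not inherit the boundary values. Four lemmas show that the weak limit vanishes nevertheless. Then (4) is used to find a slice on which a spike survives in the weak limit.

Put

$$\mu=\lceil\log_2M\rceil,\qquad \lambda=4d+2\mu,\qquad n=11d+6\mu .$$

Since $3^\lambda\binom{\lambda+d}{d}\le4^{\lambda+d}$ and $M4^d\le2^{\lambda/2}$, we have

$$M\binom{\lambda+d}{d}\le\Big(\frac{4\sqrt2}{3}\Big)^{\lambda}<2^\lambda. \tag{7}$$

For a uniformly bounded sequence on a compact set, *weak convergence* means convergence of the integrals against every $L^1$ function. We pass to subsequences without changing notation.

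*Lemma 1:* Let $f_\nu\in\mathcal R(M,d)$ be uniformly bounded on $[0,\rho]^\lambda$ and tend to zero uniformly on each face $z_i=0$. If $f_\nu$ converges weakly on this cube to a continuous function $P$, then $P(0)=0$.

*Proof:* Let $A$ be a matrix with columns $\alpha_1,\dots,\alpha_\lambda\in\mathbb R^d$. For a set $T_0$ of at most $d$ indices, let $\overline{T_0}$ consist of all $i$ such that $\alpha_i$ is a combination of the columns in $T_0$ with coefficients in $[-1,1]$. Call the sets $\overline{T_0}$ *closed* for $A$. There are at most $\binom{\lambda+d}{d}$ of them.

By (B), every index set $T$ satisfies $T_0\subset T\subset\overline{T_0}$ for some $T_0$. If $T$ is not closed, the second inclusion is strict. Then $\ker A$ contains a vector $e_i-c$, where $i\notin T$, $c$ is supported in $T$, and $|c|_\infty\le1$.

By (7), for each $\nu$ some set $T$ is closed for none of the matrices $A_j^\nu$ of $f_\nu$. Let $B$ be its complement. We obtain vectors

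$$u_j^\nu=e_{i(j)}-c_j^\nu\in\ker A_j^\nu,\qquad i(j)\in B,\quad j=1,\dots,M .$$

Along a subsequence, $T$ and the $i(j)$ are fixed and the $c_j^\nu$ converge.

Fix $0<\sigma\le\rho/(2M+1)$. Take independent uniform random variables $y_i\in[M\sigma,(M+1)\sigma]$ for $i\in T$, $s_j\in[0,\sigma]$ for $j\le M$, and $t_i\in[0,\sigma]$ for $i\in B$. Set $y_i=0$ for $i\in B$. For $J\subset\{1,\dots,M\}$ and $S\subset B$ define

$$X^\nu_{J,S}=y+\sum_{j\in J}s_ju_j^\nu+\sum_{i\in S}t_ie_i\ \in\ [0,(2M+1)\sigma]^\lambda .$$

By (4),

$$\sum_{J,S}(-1)^{|J|+|S|}\,\mathbb E f_\nu(X^\nu_{J,S})=0. \tag{8}$$

If $S\cup i(J)\ne B$, one coordinate of $X^\nu_{J,S}$ is zero, and the corresponding term tends to zero.

If $S\cup i(J)=B$, then $X^\nu_{J,S}$ is the image of a fixed uniform random vector under linear maps that converge to a surjective map. Its density therefore converges in $L^1$. To see this, complete the maps to invertible ones by the same additional rows, use the continuity of linear changes of variables in $L^1$, and integrate out the additional variables. So the expectation tends to an average of $P$ over points of $[0,(2M+1)\sigma]^\lambda$.

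Letting first $\nu\to\infty$ and then $\sigma\to0$ in (8), we get

$$P(0)\sum_J(-1)^{|J|}\sum_{B\setminus i(J)\subset S\subset B}(-1)^{|S|}=0 .$$

The inner sum is zero for $J\ne\emptyset$ and is $(-1)^{|B|}$ for $J=\emptyset$. Hence $P(0)=0$. ∎

The next lemma combines this with the partial derivative argument of [10], [16].

*Lemma 2:* Let $f_\nu\in\mathcal R(M,d)$ be uniformly bounded on $[0,\rho]^p$ and tend to zero uniformly on at least $2\lambda-1$ fixed faces $z_i=0$. If $f_\nu$ converges weakly on this cube to a polynomial $P$, then $P=0$.

*Proof:* Let $E_\nu$ be the space of polynomials of degree at most $\lambda$ that vanish on the row spaces of all the $A_j^\nu$. Its codimension among polynomials of degree at most $\lambda$ is at most $M\binom{\lambda+d}{d}$. For each $j$, an element $R\in E_\nu$ lies in the ideal generated by the forms $u\cdot\xi$ with $u\in\ker A_j^\nu$. So $R(\partial)f_\nu=0$.

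Along a subsequence, $E_\nu$ converges in a Grassmannian to a space $E$, and $R(\partial)P=0$ for all $R\in E$. By (7), the derivatives of $P$ of order at most $\lambda$ span a space of dimension less than $2^\lambda$.

Suppose $P\ne0$, and let $z^\beta$ be its lexicographically leading monomial. If $z^\beta$ involved $\lambda$ variables, the derivatives of $P$ with respect to the subsets of these variables would have $2^\lambda$ distinct leading monomials. This is impossible, so $z^\beta$ involves at most $\lambda-1$ variables.

Among the indices of the given faces, choose a set $K$ of $\lambda$ indices absent from $z^\beta$, and write $z=(z',z_K)$. Then $P(z',0)\not\equiv0$. Choose a test function $\psi$, supported in the open cube of $z'$, with $\int\psi(z')P(z',0)\,dz'\ne0$. The functions

$$z_K\mapsto\int\psi(z')f_\nu(z',z_K)\,dz'$$

contradict Lemma 1. ∎

To pass from a general limit to a polynomial one, we differentiate in a few coordinates. They are chosen by a halving argument, which adapts the partial identification idea of [14] from points to subspaces.

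*Lemma 3:* Let $V_1,\dots,V_M\subset\mathbb C^n$ be complexifications of real subspaces of dimension at most $d$, and let $Z$ be a nonempty subset of their union. There are a set $Y$ of at most $d+\mu$ indices, a real polynomial $Q(\xi_Y)$ that is not identically zero on $Z$, and real linear forms $\ell_i(\xi_Y)$ such that

$$Q(\xi_Y)\big(\xi_i-\ell_i(\xi_Y)\big)=0\quad\text{on } Z,\qquad i\notin Y. \tag{9}$$

*Proof:* Start with $Y=\emptyset$ and $Q=1$. We shall enlarge $Y$ and multiply $Q$ by linear forms, keeping $U=\{\xi\in Z:Q(\xi)\ne0\}$ nonempty.

Call $j$ *present* if $V_j$ meets $U$. Give it the weight $2^{d_j}$, where $d_j=\dim\{\xi\in V_j:\xi_Y=0\}$. The total weight of the present indices starts at no more than $M2^d$, never increases, and is always at least 1. It suffices to arrange that it is at least halved whenever an index is added to $Y$.

Treat $i=1,\dots,n$ in turn. If adding $i$ to $Y$ lowers $d_j$, it halves the weight of $j$. Otherwise $\xi_i=L_j(\xi_Y)$ on $V_j$ for a real linear form $L_j$, and we call $j$ *rigid*.

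For each pair of rigid indices in turn, multiply $Q$ by $L_j-L_l$, unless this form vanishes on the current $U$. Afterwards, each such difference vanishes either everywhere or nowhere on $U$. Divide the rigid indices still present into classes according to the restriction of $L_j$ to $U$, and choose one form from each class. There are three cases.

1) There is no class. Add $i$ to $Y$.

2) There is one class, with form $L$. If $\xi_i=L$ on $U$, put $\ell_i=L$ and do not add $i$. Otherwise add $i$ and multiply $Q$ by $\xi_i-L$. This leaves $U$ nonempty and removes all rigid indices.

3) There are several classes. Keep one of least total weight, add $i$, and multiply $Q$ by $\xi_i-L$ for the form $L$ of every other class. The other classes are removed. For $j$ in the kept class, no point of $U\cap V_j$ is lost, so $U$ remains nonempty.

Whenever $i$ is added, both the rigid and the nonrigid weights are at least halved. When $i$ is not added, (9) holds for it and remains true in later steps. ∎

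*Lemma 4:* Let $\Gamma$ be a $(d+1)\times n$ matrix, let $z^*$ have positive coordinates, and put

$$\Omega=\{z\in\mathbb R^n:\ z\ge0,\ |\Gamma(z-z^*)|_\infty<\tfrac12\}.$$

Let $f_\nu\in\mathcal R(M,d)$. Suppose that on every compact $K\subset\Omega$ we have $|f_\nu|\le1$ for large $\nu$, that $f_\nu\to0$ uniformly on the points of $K$ with a zero coordinate, and that $f_\nu\to F$ weakly. Then $F=0$ almost everywhere.

*Proof:* Enlarge the row space of $A_j^\nu$ to a subspace of dimension $d$. We may assume that these subspaces converge. Let $V_j$ be the complexification of the limit. By (4), in the interior $\Omega^\circ$,

$$(u_1\cdot\partial)\cdots(u_M\cdot\partial)F=0\qquad\text{for all real } u_j\perp V_j .$$

Let $I$ be the ideal of complex polynomials $R$ with $R(\partial)F=0$ in $\Omega^\circ$, and let $Z\subset\mathbb C^n$ be its zero set. The last identity shows that $Z\subset\bigcup V_j$.

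Suppose $F\ne0$. Then $I$ is proper, so $Z\ne\emptyset$ by Hilbert's Nullstellensatz. Apply Lemma 3, and for $i\notin Y$ define $w_i\in\mathbb R^n$ by $w_i\cdot\xi=\xi_i-\ell_i(\xi_Y)$. By (9) and the Nullstellensatz, there is $\kappa\ge1$ with $Q^\kappa(w_i\cdot\xi)^\kappa\in I$ for all $i\notin Y$. Also $Q^\kappa\notin I$, since $Q$ does not vanish on all of $Z$. Thus

$$G=Q(\partial)^\kappa F\ne0,\qquad (w_i\cdot\partial)^\kappa G=0\quad(i\notin Y). \tag{10}$$

Let $\chi_\eta$ be a mollifier on $\mathbb R^Y$ supported in $[-\eta,\eta]^Y$, and put $\theta=Q(\partial)^\kappa\chi_\eta$. Convolving in the variables $z_Y$ only, define

$$h_\nu=f_\nu*\theta,\qquad H=F*\theta=G*\chi_\eta$$

on the convex set

$$\Omega_\eta=\{z\ge0:\ z_i>\eta\ (i\in Y),\ \ z+[-\eta,\eta]^Y\subset\Omega\},$$

which is relatively open in the orthant. (If $Y=\emptyset$, the convolution is multiplication by a nonzero constant.) Fix $\eta$ so small that $H\ne0$.

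The functions $h_\nu$ belong to $\mathcal R(M,d)$. On compact subsets of $\Omega_\eta$ they converge weakly to $H$, and they and their first derivatives in $z_Y$ are uniformly bounded. They still tend to zero locally uniformly on each face $z_i=0$ with $i\notin Y$, because the convolution does not change these coordinates.

The vectors $e_i$ ($i\in Y$) and $w_i$ ($i\notin Y$) form a basis. By (10), for every $r\ge\kappa$ the elliptic operator

$$\sum_{i\in Y}\partial_i^{2r}+\sum_{i\notin Y}(w_i\cdot\partial)^{2r}$$

maps $H$ to a bounded function. So $H$ is smooth in the interior of $\Omega_\eta$. Choose an interior point $z^0$ with $H(z^0)\ne0$, and consider the slice

$$z(t)=z^0+\sum_{i\notin Y}(t_i-z^0_i)\,w_i .$$

Note that $z(t)_i=t_i$ for $i\notin Y$. By (10), on the convex open set $\{t>0:z(t)\in\Omega_\eta\}$ the function $H(z(t))$ is a polynomial $P(t)$, and $P\neq0$.

Now impose on $t\ge0$ the $|Y|+d+1$ equations $z(t)_Y=z^0_Y$ and $\Gamma z(t)=\Gamma z^0$. Every solution has $z(t)\in\Omega_\eta$. By (C), some solution $t^1$ has at least

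$$n-2|Y|-d-1\ \ge\ 8d+4\mu-1=2\lambda-1$$

zero entries. For small $\rho$, the cube $t^1+[0,\rho]^{n-|Y|}$ is mapped into $\Omega_\eta$. On this cube the functions $h_\nu(z(t))$ are uniformly bounded and tend to zero on $2\lambda-1$ of the faces through $t^1$.

They also converge weakly to $P$. Indeed, let $\psi$ be a test function in the open cube. The map $(t,v)\mapsto z(t)+v$, with $v\in\mathbb R^Y$, is an affine bijection. So for small $\varepsilon$,

$$\iint\psi(t)\chi_\varepsilon(v)\,(h_\nu-H)(z(t)+v)\,dv\,dt\to0 .$$

Replacing $z(t)+v$ by $z(t)$ changes the integral by $O(\varepsilon)$, uniformly in $\nu$. This proves convergence against test functions, and boundedness extends it to $L^1$. Lemma 2 now gives $P=0$, a contradiction. ∎

*Proof of Theorem 1:* First let $N=k+1=n+d+1$, so that $\|f\|_k$ is the maximum of $|f|$ over the boundary of $\Delta_N$. We claim that

$$\|f\|\le C_0\|f\|_k \tag{11}$$

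for some $C_0=C_0(M,d)\ge1$. Otherwise there are $f_\nu\in\mathcal R(M,d)$ with $\|f_\nu\|=1$ and $\|f_\nu\|_k\to0$.

Fix a large $\nu$ and omit it from the notation. Then $|f|=1$ at an interior recipe $x$. Rescale by

$$\tilde f(y)=f(x_1y_1,\dots,x_Ny_N)=\sum_jg_j(\tilde A_jy).$$

The simplex becomes $\{y\ge0:x\cdot y=1\}$, and $x$ becomes $\mathbf 1=(1,\dots,1)$.

For each $j$, choose an $n$-dimensional subspace $W_j\subset\ker\tilde A_j\cap x^\perp$. Apply (B) to the coordinate functionals on $W_j$. It gives $n$ *free* coordinates, in terms of which the other $d+1$ have coefficients in $[-1,1]$.

Put $\delta=1/(4nM)$. Let $U_j\in W_j$ be independent random vectors whose free coordinates are uniform in $[-\delta,\delta]^n$. Then $|U_j|_\infty\le1/(4M)$. By (4),

$$\tilde f(\mathbf 1)=-\sum_{J\ne\emptyset}(-1)^{|J|}\,\mathbb E\tilde f\Big(\mathbf 1+\sum_{j\in J}U_j\Big).$$

One term on the right has modulus greater than $2^{-M}$. Choose $j$ in the corresponding $J$ and condition on the other random vectors. We find a point $y^*$ with

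$$|y^*-\mathbf 1|_\infty\le\tfrac14,\qquad x\cdot y^*=1,\qquad |\mathbb E\tilde f(y^*+U_j)|\ge2^{-M}. \tag{12}$$

Restore the index $\nu$. Let $h_\nu(z)$ be the restriction of $\tilde f$ to $y^*+W_j$, written in the free coordinates $z$, and let $z_\nu^*$ correspond to $y^*$. The other coordinates differ from those of $y^*$ by $\Gamma_\nu(z-z_\nu^*)$, where the entries of $\Gamma_\nu$ lie in $[-1,1]$. If $z\ge0$ and $|\Gamma_\nu(z-z^*_\nu)|_\infty\le3/4$, the point lies in the simplex. So $|h_\nu(z)|\le1$, and $|h_\nu(z)|\le\|f_\nu\|_k$ if in addition some $z_i=0$.

Along a subsequence, $\Gamma_\nu\to\Gamma$ and $z_\nu^*\to z^*$. By a diagonal argument, $h_\nu$ converges weakly to some $F$ on the compact subsets of the set $\Omega$ of Lemma 4. That lemma gives $F=0$. But the cube $z^*+[-\delta,\delta]^n$ lies in $\Omega^\circ$, and by (12) the mean of $F$ over it has modulus at least $2^{-M}$. This contradiction proves (11).

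Now let $N$ be arbitrary, and let $x$ have $s>k$ components. Select $k+1$ of them and redistribute their total volume among them in all possible ways. This gives an affine image of $\Delta_{k+1}$ which contains $x$, and whose boundary consists of recipes with at most $s-1$ components. By (11), $\|f\|_s\le C_0\|f\|_{s-1}$. Together with (5), this proves (6) with $C(M,d)=C_0^{Md}$.

For the last assertion, put $r=\lfloor\log_2M\rfloor$. Fischer's identity [17] is

$$x_1\cdots x_{r+1}=\frac1{2^r(r+1)!}\sum_{\epsilon\in\{\pm1\}^r}\epsilon_1\cdots\epsilon_r\,(x_1+\epsilon_1x_2+\dots+\epsilon_rx_{r+1})^{r+1}. \tag{13}$$

Multiplying it by $d-1$ further variables shows that $x_1\cdots x_{r+d}\in\mathcal R(M,d)$. This function vanishes on all recipes with fewer than $r+d$ components, but not on all of $\Delta_N$. ∎

*Remark 1:* The constant must grow with $M$. In $\Delta_{k+1}$, take $M$ hyperplanes through the center, any $k$ of which meet only there. Place on each a narrow tent-shaped ridge function of height 1. The sum equals $M$ at the center and is at most $k-1$ on the boundary. So $C(M,1)\ge M/(k-1)$.

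*Remark 2:* The logarithm depends on the additive output layer. A deep network with $m$ nodes in its first layer belongs to $\mathcal R(1,m)$. With ReLU nodes it can compute $\min(x_1,\dots,x_m)$, which no blend with fewer than $m$ components distinguishes from zero.

For one hidden layer and exact data, the threshold can be located almost exactly.

*Theorem 2:* Let $r=\lfloor\log_2m\rfloor$.

1) Two members of $\mathcal R(m,1)$ that agree on all recipes with at most $r+3$ components agree on $\Delta_N$.

2) If $N\ge r+2$, this is false with $r+1$ in place of $r+3$.

3) If $N\ge r+1$ and $\phi$ is any continuous nonpolynomial activation, there are two networks (2) that agree on all recipes with at most $r$ components but not on $\Delta_N$.

*Proof:* For 2), write $x_1\cdots x_{r+2}$ by (13) as a sum of $2^{r+1}\le2m$ powers, and divide the terms between the two models.

For 3), consider

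$$\sum_{S\subset\{1,\dots,r+1\}}(-1)^{|S|}\,\phi\Big(b+c\sum_{i\in S}x_i\Big).$$

This is a difference of two networks with $2^r$ nodes each, and it vanishes if one of $x_1,\dots,x_{r+1}$ is zero. When these all equal $1/(r+1)$, it is, up to sign, a difference of $\phi$ of order $r+1$. This is nonzero for some $b$ and $c$, because $\phi$ is continuous and not a polynomial.

For 1), suppose that the difference $f=\sum_{j\le M}g_j(a_j\cdot x)$, with $M\le2m$, is not zero. Restrict it to a smallest face on which it is not zero. This face is a simplex $\Delta_s$ with $s\ge r+4$, and $f$ vanishes on its boundary. We prove that

$$M\ge2^{s-2}, \tag{14}$$

which contradicts $2^{r+2}>2m$. By merging terms, we may assume that no $a_j\cdot x$ is constant on $\Delta_s$, and that none is an affine function of another.

*Case 1.* Some $g_j$ is not a polynomial on any neighborhood of a point $\tau$ with $\min_ia_{ji}<\tau<\max_ia_{ji}$. Relabel so that $a_{j1}<\tau<a_{j2}$. Normalize every $a_l$ with $a_{l1}\ne a_{l2}$, by an affine change of the argument of $g_l$, so that $a_{l1}=0$ and $a_{l2}=1$. Now $0<\tau<1$. Let $E$ be the nonempty set of normalized vectors $a_l$ for which $g_l$ is not a polynomial near $\tau$.

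Take $a_l\in E$ and $i\ge3$. The hyperplane $a_l\cdot x=\tau$ meets the relative interior of the facet $x_i=0$. The terms parallel to term $l$ on that facet are exactly those whose normalized vectors agree with $a_l$ outside coordinate $i$. Let $g$ be the sum of their profiles $g_{l'}$.

Each remaining term is annihilated by a derivative along the facet in a direction that changes $a_l\cdot x$. Applying all these derivatives to $f=0$ shows that some derivative of $g$ vanishes near $\tau$, as a distribution. So $g$ is a polynomial there. Since $g_l$ is not, $E$ contains a second vector that differs from $a_l$ only in coordinate $i$.

A nonempty finite set in which every point has such a neighbor in each of $s-2$ coordinates has at least $2^{s-2}$ points. This follows by splitting the set according to one coordinate and using induction. So (14) holds.

*Case 2.* There is no such point. Then each $g_j$ is a polynomial on the range of $a_j\cdot x$, and we use a rank argument of the kind in [11], [12]. Eliminate $x_1$. The polynomial $f$ is divisible by $x_2\cdots x_s$, and so is a nonzero homogeneous part of it, of degree $q$, say. The derivative of this part in $x_2$ is nonzero, is divisible by $x_3\cdots x_s$, and has the form

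$$\sum_jc_j\,(x_2+\gamma_j\cdot x')^{q-1},\qquad x'=(x_3,\dots,x_s),$$

with at most $M$ terms.

Let $\beta$ be the first multi-index, in graded lexicographic order, with $\sum_jc_j\gamma_j^\beta\ne0$. Then $|\beta|\le q-1$, and divisibility shows that all entries of $\beta$ are positive.

We claim that the $2^{s-2}$ squarefree monomials are linearly independent on the points $\gamma_j$. Otherwise, multiply a dependence by the monomial that turns its highest term into $\gamma^\beta$. This expresses $\gamma^\beta$ through earlier monomials on these points, and gives $\sum_jc_j\gamma_j^\beta=0$. This proves the claim, and (14) follows. ∎

The last theorem gives an explicit constant, at the price of a remainder term.

*Theorem 3:* Let $f=\sum_{j\le M}g_j(a_j\cdot x)\in\mathcal R(M,1)$, and let $q\ge1$ be an integer. Let $\varepsilon_q$ be the sum over $j$ of the errors of best uniform approximation of $g_j$ by polynomials of degree at most $q$, on the range of $a_j\cdot x$ over $\Delta_N$. With $h=\lceil\log_2(Mq+2)\rceil$,

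$$\|f\|\le C_1\big(\|f\|_{2h}+\varepsilon_q\big)+\varepsilon_q,\qquad C_1=\big[3(2h+1)^h\big]^{\lceil4h\ln(M+1)\rceil}. \tag{15}$$

*Proof:* It suffices to treat polynomials $g_j$ of degree at most $q$, for which $\varepsilon_q=0$. The translates of $f$ then span a space of dimension at most $Mq+1<2^h$. For $2h\le s\le N$, put $s'=s-\lfloor s/(2h)\rfloor$. We show that

$$\|f\|_s\le3(2h+1)^h\|f\|_{s'}. \tag{16}$$

Let $x$ attain $\|f\|_s$. Divide a set of $s$ indices containing its components into $2h$ blocks, each of size at least $\lfloor s/(2h)\rfloor$. If a block has zero volume, (16) is clear. Otherwise pair the blocks. For pair $i$, define $u_i$ so that $x-u_i$ empties the block of smaller volume and scales up the other block by the volume removed. Then $x+u_i$ is also a recipe.

Write $u_S=\sum_{i\in S}u_i$ for $S\subset\{1,\dots,h\}$. There is a nontrivial relation $\sum_Sc_Sf(\cdot+u_S)=0$. Choose $T$ to maximize $|c_T|(2h)^{|T|}$. Evaluating the relation at $x-u_T$ gives

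$$|f(x)|\le\sum_{S\ne T}(2h)^{|T|-|S|}\,|f(x+u_S-u_T)| .$$

All arguments are recipes with at most $s$ components. The coefficients with $S\supsetneq T$ sum to at most $(1+\frac1{2h})^h-1<2/3$. For every other $S$, one block is empty, and these coefficients sum to at most $(2h+1)^h$. This proves (16).

By (5), we can start from $s=\min(N,M+1)$. Since $s'\le(1-\frac1{4h})s$, at most $\lceil4h\ln(M+1)\rceil$ applications of (16) reach $s\le2h$. ∎

*Remark 3:* Consider tanh nodes with $|a_{ji}|\le w$. We have $|\tanh|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$. Bernstein's estimate for analytic functions [18, Theorem 8.2] then gives

$$\varepsilon_q\le3w\Big(1+\frac{\pi}{4w}\Big)^{-q}\sum_j|v_j| .$$

The constant $C_1$ is quasi-polynomial in $Mq$. So the remainder in (15) decays exponentially in $q$, while the number of components grows like $2\log_2(Mq)$.

## IV. Application Study

We apply Theorem 1 to dead-zone modeling. Let $\Phi$ be the true continuous blending law. As in [1], assume that it is a network up to a bounded error: $\|\Phi-\Phi^*\|\le\zeta$ for some unknown $\Phi^*\in\mathcal R(m,d)$. Let the measurement noise be at most $\sigma$. A dead-zone law of width $\delta$ makes no update when the measured error is at most $\delta$.

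*Corollary 1:* Let $k=12d+6\lceil\log_2(2m)\rceil$. Suppose that a model $\hat y\in\mathcal R(m,d)$, however it was trained, has measured error at most $\delta$ on every recipe with at most $k$ components. Then

$$\|\hat y-\Phi\|\le\bar e:=C(2m,d)(\delta+\sigma+\zeta)+\zeta. \tag{17}$$

*Proof:* We have $\hat y-\Phi^*\in\mathcal R(2m,d)$ and $\|\hat y-\Phi^*\|_k\le\delta+\sigma+\zeta$. Apply (6). ∎

The bound (17) is uniform over recipes, which is what optimization requires. If the specification is $\Phi\ge p_0$, the cheapest recipe with $\hat y\ge p_0+\bar e$ meets it. That recipe costs no more than any recipe with $\Phi\ge p_0+2\bar e$.

The test becomes finite if $\hat y-\Phi$ is $L$-Lipschitz in the $\ell_1$ norm. It is then enough to test the recipes with at most $k$ components whose fractions are multiples of $1/q$, and to add $Lk/q$ to $\delta$ in (17). There are at most $(N(q+1))^k$ such recipes.

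Table I lists sufficient numbers of components for one hidden layer.

TABLE I

| Hidden nodes $m$ | Carathéodory bound (5) | Bounded error, Theorem 1 | Exact data, Theorem 2 |
|---|---|---|---|
| 5 | 11 | 36 | 5 |
| 100 | 201 | 60 | 9 |
| 1000 | 2001 | 78 | 12 |

We draw three conclusions.

1) Binary blends calibrate the interaction model (1). By Theorem 2, they do not in general calibrate even the five-node tanh network of [1].

2) For a plant with four feed-stocks, as in [1], the results give no saving. They matter when many feed-stocks are available and the network is wide.

3) With exact data and one hidden layer, doubling the width costs one more component in the calibration blends.

## V. Conclusion

Blends of $O(d+\log M)$ components control a sum of $M$ continuous $d$-index models on all recipes, uniformly in the weights, the activations and the number of feed-stocks, and this order is optimal. A neural blending model with one hidden layer therefore extrapolates from few-component blends as the classical mixing rules do, with the logarithm of the width in place of the polynomial degree.

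These results concern identification from bounded errors. They do not show that a particular learning law reaches the dead zone. The growth of $C(M,d)$ remains open, and in particular whether $C(M,1)$ can be polynomial in $M$.
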